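# The Limits of Sequential Joint Advertising and Assortment Optimization Under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang and Tang introduced the problem of dividing an advertising budget among products while arranging them in $m$ successive assortments. They gave a heuristic that earns half of the optimal revenue and left the complexity of the problem undetermined. We show how far their guarantee can be improved. Fix any response function that is continuous, concave, nondecreasing, nonconstant and polynomial-time computable. With $m$ as part of the input, the problem is NP-hard even without capacity constraints, and it has a fully polynomial-time approximation scheme. Under the Exponential Time Hypothesis, no such scheme has subpolynomial dependence on $1/\varepsilon$. For linear responses, hardness persists when the assortments are given. For unbounded responses, the factor $1/2$ is tight for the earlier heuristic. Finally, when the response function is known only through an oracle, three products and two stages already force $\Omega(\varepsilon^{-1/2})$ queries. This bound is unconditional, and it is tight for differentiable responses of bounded normalized slope.

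**Keywords:** advertising budget · sequential assortments · computational complexity · approximation scheme

## 1 Introduction

An online retailer decides which products to promote and on which page each product appears. The two decisions interact: a product that is advertised on an early page takes customers away from all later pages. Wang, Wang and Tang [15] modeled this interaction in their joint advertising and assortment optimization problem (JAAOP). Spending $x_i$ on product $i$ multiplies its multinomial logit (MNL) preference weight by $g(c_ix_i)$, where $g$ is concave, and total spending is limited by a budget.

With one stage and no capacity constraint, they solve the problem by fractional programming. With several stages, they observe that the objective is a sum of ratios, recall that such programs are hard in general, and give a heuristic with guarantee $1/2$ [15, Appendix B]. This does not show that their own problem is hard, and there are reasons to hope that it is not. For fixed advertising, the optimal assortments are revenue-ordered and can be found in polynomial time [4]. When spending adds to every weight at the same rate, the whole budget goes to the product of highest revenue [15, Lemma B.3].

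We prove that no choice of response function, within the class described above, makes the sequential problem easy. We also show that the difficulty lies only in reaching high accuracy.

### 1.1 Summary of Contributions

A solution is *$\varepsilon$-optimal* if it earns at least $1-\varepsilon$ times the optimum. In the first three items, $g$ is any fixed continuous, concave, nondecreasing, nonconstant and polynomial-time computable function, and $m$ is part of the input.

- The sequential problem is NP-hard (Theorem 1). Under the Exponential Time Hypothesis (ETH), solving it to high accuracy needs a running time whose exponent grows linearly in $m$. The proof shows that $2k$ stages can simulate $k$ independent logit markets that share only the budget.
- For linear $g$, the same bounds hold when a revenue-ordered sequence of assortments is given and only the advertising is chosen (Theorem 2). For linear $g$, an exponent $O(m)$ is also sufficient (Lemma 6).
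- The problem has a fully polynomial-time approximation scheme (FPTAS), so $1/2$ improves to $1-\varepsilon$ (Theorem 4). Under ETH, its polynomial dependence on $1/\varepsilon$ is necessary. The heuristic of [15] has worst-case ratio exactly $1/2$ whenever $g$ is unbounded and $m\ge2$ (Theorem 3).
- If $g$ is given by an oracle, $\Omega(\varepsilon^{-1/2})$ queries are needed with three products and two stages, even for randomized algorithms. For differentiable $g$ of bounded normalized slope, $O(\varepsilon^{-1/2})$ queries suffice for any number of products and stages (Theorem 5).

## 2 Literature Review

Talluri and van Ryzin [14] showed that revenue-ordered assortments are optimal under the MNL model. Gao et al. [4] introduced the sequential model used here and extended this structure to it. They also showed that pricing a fixed sequence reduces to a convex program, and they gave an FPTAS for assortments under a space constraint. Theorem 2 shows that advertising a fixed sequence is harder than pricing it. Gallego and Berbeglia [3] relate sequential offers to prophet inequalities, and our Example 1 adapts the classical tight example for those inequalities.

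The closest work on advertising is [15]. A journal version has appeared [16]; our comparisons and numbering refer to the conference version. We know of no earlier hardness result for its sequential problem and of no guarantee above $1/2$. Li et al. [7] combine MNL assortments with discrete marketing decisions and prove strong NP-hardness under cardinality constraints. Hardness is also known for general sums of ratios [2] and for mixtures of MNL models [12]. Our problem has one customer type, one divisible budget and no constraint on the assortments, so these results do not apply to it.

Several of our tools are standard. Encoding Subset Sum in a nonconcave objective goes back at least to Sahni [13], and ETH bounds for $k$-SUM are due to Pătraşcu and Williams [9]. Our FPTAS trims a dynamic program in the manner of Ibarra and Kim [5]; see [1] for related schemes in assortment optimization. The query bounds use the hidden-bump method [8] and the adaptive interpolation analyzed by Rote [11]. The new ingredients are the simulation of independent markets, a market that encodes a list of numbers for an arbitrary $g$, and a two-stage instance with a continuum of optima.

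## 3 Preliminaries and Problem Formulation

### 3.1 Sequential MNL Model

There are $n$ products with revenues $r_i>0$ and preference weights $u_i>0$. A *sequence* $\mathcal S=(S_1,\dots,S_m)$ consists of disjoint, possibly empty, sets of products. Put $D_0=1$ and $D_t=D_{t-1}+\sum_{i\in S_t}u_i$. The customer buys $i\in S_t$ with probability $u_i/(D_{t-1}D_t)$ and buys nothing with probability $1/D_m$. The expected revenue and its maximum are

$$R(\mathcal S,\mathbf u)=\sum_{t=1}^m\frac{\sum_{i\in S_t}r_iu_i}{D_{t-1}D_t},\qquad \Phi(\mathbf u)=\max_{\mathcal S}R(\mathcal S,\mathbf u).$$

Since stages may be empty, our algorithms may assume $m\le n$.

**Lemma 1** ([4, Theorem 3.1]; see also [15, Lemma B.1]). *For every $\mathbf u$ there are thresholds $\infty=\tau_1\ge\dots\ge\tau_{m+1}$ such that the sequence $S_t=\{i:\tau_{t+1}\le r_i<\tau_t\}$ attains $\Phi(\mathbf u)$.*

The next lemma controls the effect of changing the weights. All proofs are in the Appendix.

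**Lemma 2.** *Let $0<\theta\le1$.*

*(a) If $\mathbf u'\ge\theta\mathbf u$, then $\Phi(\mathbf u')\ge\theta\,\Phi(\mathbf u)$.*

*(b) If $\theta\mathbf u\le\mathbf u'\le\mathbf u$, then $R(\mathcal S,\mathbf u)\ge\theta^2R(\mathcal S,\mathbf u')$ for every $\mathcal S$.*

### 3.2 Sequential JAAOP

Product $i$ has a base weight $v_i>0$ and an advertising effectiveness $c_i\ge0$. A strategy $\mathbf x\ge0$ is feasible if $\sum_ix_i\le B$, where $B>0$. It produces the weights $u_i(\mathbf x)=v_ig(c_ix_i)$. We call $g$ the *response function*; [15] uses this name for $\log g$.

**Definition 1** ([15, problem (B.2)]). *The sequential JAAOP asks for a sequence and a feasible strategy that attain*
$$\mathrm{OPT}=\max_{\mathcal S,\mathbf x}R(\mathcal S,\mathbf u(\mathbf x)).$$

**Assumption 1.** *The function $g:[0,\infty)\to[1,\infty)$ is continuous, concave, nondecreasing and nonconstant, and $g(0)=1$.*

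**Assumption 2.** *For rational $z$, the value $g(z)$ can be computed to within $2^{-p}$ in time polynomial in $p$ and the length of $z$.*

Both assumptions hold for the *linear* responses $1+az$ with rational $a>0$. They also hold for the three responses tested in [15], namely $1+\sqrt z$, $1+\log(1+z)$ and $2-e^{-z}$. Outside Section 6, $g$ is fixed and implicit constants may depend on it. An instance $I$ has rational data of total length $|I|$.

The single-stage case is a useful benchmark. For $m=1$ and $a>0$, we have $\mathrm{OPT}\ge a$ exactly when $\max_{\mathbf x}\sum_i(r_i-a)^+u_i(\mathbf x)\ge a$. This is a concave maximization, so bisection and the ellipsoid method give an $\varepsilon$-optimal solution in time polynomial in $|I|$ and $\log(1/\varepsilon)$.

## 4 Hardness of the Sequential JAAOP

Our main result rules out such an algorithm for general $m$. Recall that ETH asserts that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$.

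**Theorem 1.** *Fix any $g$ satisfying Assumptions 1 and 2.*

*(a) Given an instance and rationals $a>b$, it is NP-hard to distinguish $\mathrm{OPT}\ge a$ from $\mathrm{OPT}\le b$. Unless P = NP, an $\varepsilon$-optimal solution cannot be found in time polynomial in $|I|$ and $\log(1/\varepsilon)$.*

*(b) Under ETH, it cannot be found in time $f(m)\,(|I|+\log(1/\varepsilon))^{o(m)}$ for any function $f$.*

*(c) Under ETH, for every $C$ there is a $\theta>0$ such that it cannot be found in time $O(|I|^C\varepsilon^{-\theta})$.*

### 4.1 Simulating Independent Markets

A *market* consists of a constant $\gamma>0$ and a finite nonempty set of items. Item $i$ has a base weight $\bar w_i>0$, an effectiveness $c_i\ge0$ and a *deficit* $\ell_i\ge0$. Its weight is $w_i=\bar w_ig(c_ix_i)$. The *loss* of a nonempty set $Q$ of items is

$$\lambda(Q,\mathbf x)=\frac{\gamma+\sum_{i\in Q}\ell_iw_i}{\sum_{i\in Q}w_i}.$$

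Consider $k$ markets that share the budget $B$. Let $\lambda^*$ be the minimum of $\sum_j\lambda_j(Q_j,\mathbf x)$ over feasible $\mathbf x$ and nonempty sets $Q_j$. Let $\lambda^{\rm all}$ be the minimum when each $Q_j$ contains all items of market $j$.

We arrange the items in $m=2k$ levels:

- Level $2j-1$ contains the items of market $j$, and for these we put $e_i=1+\ell_i$.
- Level $2j$ contains one new item with $\bar w_i=1$, $c_i=0$ and $e_i=\gamma_j$.

Let $\Lambda\ge2$ be an integer such that, for every feasible strategy,

$$w_i\ge1/\Lambda,\qquad 1+\sum_iw_i\le\Lambda,\qquad 1/\Lambda\le e_i\le\Lambda .$$

For $0<\eta\le1$, put $M=\lceil2(m+1)\Lambda^6/\eta\rceil$. An item $i$ of level $h$ becomes a product with effectiveness $c_i$ and

$$v_i=M^h\bar w_i,\qquad r_i=M^m-M^{h-1}e_i>0. \tag{1}$$

These scales force an optimal sequence to open exactly one new level in each stage. The even levels then separate the markets from one another.

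**Lemma 3.** *Let $C_0=M^m-k-1$. The $m$-stage instance (1) satisfies $|\mathrm{OPT}-(C_0-\lambda^*)|\le\eta$. The sequence that offers all of level $t$ in stage $t$ is revenue-ordered, and its best revenue over feasible strategies is within $\eta$ of $C_0-\lambda^{\rm all}$.*

### 4.2 $g$ as a General Concave Function

Let $U\ge1$ be an integer, let $B\ge2$, and let $Z$ be a nonempty subset of $\{1+a/U:a=0,\dots,U\}$. We want a market whose loss, as a function of spending, touches a fixed line at the points of $Z$ and stays above it elsewhere.

**Definition 2.** *A market encodes $Z$ with constant $L$ and error $\zeta$ if the following hold.*

*(E1) Whenever $\mathbf x$ spends a total of $X\le B$ on the market, every nonempty $Q$ satisfies*
$$\lambda(Q,\mathbf x)\ge L-X+\frac{\operatorname{dist}(X,Z)^2}{L+B}-\zeta .$$

*(E2) For each $z\in Z$, some $Q$ and some $\mathbf x$ that spends $z$ have loss at most $L-z+\zeta$.*

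**Lemma 4.** *Under Assumptions 1 and 2 there is an integer $L\ge8$, depending only on $g$, with the following property. For $0<\zeta\le1$, a market with $|Z|+1$ items that encodes $Z$ with constant $L$ and error $\zeta$ can be built in time polynomial in $|Z|$ and $\log(2U/\zeta)$. Its weights are $\Omega(1/U)$ and sum to $O(B)$, its deficits are $O(1)$, and $\gamma=\Theta(1)$.*

Only one item of this market responds to advertising. The others form a chain of nested sets, one for each point of $Z$. Theorem 1 follows by giving each of $k$ lists of integers its own market. The total loss then reaches its lower bound only if the budget is a sum of one point from each list.

The reduction uses products with $c_i=0$. If $g(z)-1=O(z^\alpha)$ near zero for some $\alpha>0$, as for all the examples in Section 3.2, these zeros can be replaced by a small rational $c>0$ of polynomial length. By Lemma 2(a), this raises OPT by a factor of at most $g(cB)$.

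### 4.3 $g$ as a Linear Function

For a linear response, the choice of which item to advertise can replace the choice of $Q$.

**Lemma 5.** *For linear $g$ there is an explicit market with $|Z|$ items that satisfies (E1) and (E2), with $L=8$ and $\zeta=0$, when $Q$ is restricted to the set of all items. Its data obey the bounds of Lemma 4.*

**Theorem 2.** *For linear $g$, all three parts of Theorem 1 also hold for the problem of choosing the best strategy for a given revenue-ordered sequence.*

Thus the particular sum-of-ratios program (B.4) of [15] is NP-hard. The next lemma shows that the exponent in part (b) has the right order for linear responses.

**Lemma 6.** *For linear $g$, an $\varepsilon$-optimal solution can be found in time $n^{O(m)}\operatorname{poly}(|I|,\log(1/\varepsilon))$, whether the sequence is chosen or given.*

## 5 Approximation Guarantees

### 5.1 Tightness of the Factor 1/2

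Algorithm 4 of [15] starts from an optimal single-stage strategy. It then alternates two steps: it finds the best sequence for the current strategy, and it finds the best single-stage strategy for the union of that sequence.

*Example 1.* Let $g$ be unbounded, let $B=1$, and let $\delta>0$ be small. Take two products with $\mathbf r=(1+1/\delta,\,1)$ and $\mathbf v=(\delta,\delta)$. Choose $c_1,c_2>0$ with $g(c_1)\le1+\delta$ and $g(c_2)\ge\delta^{-2}$. Advertising product 2 is useless with one stage, but it nearly doubles the revenue with two.

**Theorem 3.** *For every unbounded $g$ satisfying Assumption 1 and every $m\ge2$, the infimum over instances of the ratio between the revenue of this heuristic and OPT is $1/2$.*

### 5.2 An Approximation Scheme

Algorithm 1 scans the products in revenue order. A *state* $(i,t,y)$ records the numbers of products placed, stages closed and budget units spent. A *label* $(P,D,W,Y)$ records four quantities: the value $D_t$ at the last closed stage, the current total weight including the outside option, the numerator of the open stage, and the revenue of the closed stages.

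Two labels are *$\alpha$-similar* if, in each coordinate, both entries are zero or both lie in one interval $[\alpha^j,\alpha^{j+1})$ with $j\in\mathbb Z$.

---

**Algorithm 1.** Approximation Scheme for the Sequential JAAOP

**Input:** an instance with $r_1\ge\dots\ge r_n$, and $\varepsilon\in(0,1)$

**Output:** a sequence and a feasible strategy

1. Set $\delta=1/\lceil10/\varepsilon\rceil$, $N=n/\delta$ and $\alpha=1+\delta/n$.
2. For every $i$ and $y\in\{0,\dots,N\}$, compute a rational $\hat u_{i,y}$ between $(1-\delta)v_ig(c_iyB/N)$ and $v_ig(c_iyB/N)$.
3. Give state $(0,0,0)$ the label $(1,1,0,0)$.
4. Visit the states in increasing order of $i+t$. At each state, keep one label from each similarity class. If $t<m$, extend every kept label by the following moves.
   - *Place.* If $i<n$, then for each $y'\in\{0,\dots,N-y\}$ send $(P,\,D+\hat u_{i+1,y'},\,W+r_{i+1}\hat u_{i+1,y'},\,Y)$ to $(i+1,t,y+y')$.
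   - *Close.* Send $(D,\,D,\,0,\,Y+W/(PD))$ to $(i,t+1,y)$.
5. Among the labels with $t=m$, take one with largest $Y$. Return its sequence and its spending, in units of $B/N$.

---

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 1 returns an $\varepsilon$-optimal solution in time polynomial in $|I|$ and $1/\varepsilon$.*

## 6 An Unconditional Lower Bound for Two Stages

Theorem 1 uses many stages and a complexity assumption. Neither is needed if $g$ is unknown and has to be measured. In this section $g$ is differentiable and satisfies Assumption 1. A query at $z$ returns $g(z)$ and $g'(z)$, and all other computation is free. We call $g'(0)\,B\max_ic_i$ the *normalized slope*.

**Theorem 5.** *(a) There are fixed data $(\mathbf r,\mathbf v,\mathbf c,B)$, with three products and two stages, for which the following holds. Any randomized algorithm that finds an $\varepsilon$-optimal solution with probability at least $2/3$, for every $g$ of normalized slope at most 4, makes $\Omega(\varepsilon^{-1/2})$ queries in the worst case.*

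*(b) For any $n$ and $m$, if the normalized slope is at most $\Gamma$, then $O(1+\sqrt{\Gamma/\varepsilon})$ queries suffice deterministically.*

The source of the lower bound is geometric. With one stage, the level curves of revenue in the plane of two weights are straight lines. A second stage bends them in the same direction as the boundary of the affordable weights. We choose $g$ so that the two curves share an arc. Every budget split along that arc is optimal, and a small improvement can be hidden anywhere on it.

## 7 Conclusion

Under Assumptions 1 and 2, the guarantee for the sequential JAAOP can be raised from $1/2$ to $1-\varepsilon$ in time polynomial in $|I|$ and $1/\varepsilon$. Unless P = NP, the dependence on $1/\varepsilon$ cannot be made polylogarithmic, whichever response function is fixed. The hard instances use large numbers, as the approximation scheme shows they must. We leave open whether advertising a given sequence is NP-hard for every nonlinear response, and what the best running time of an approximation scheme is.

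## Appendix

## A Omitted Proofs

**Proof of Lemma 2:** (a) Replacing $\mathbf u$ by $\theta\mathbf u$ multiplies the numerators of $R$ by $\theta$ and does not increase the denominators. Hence $\Phi(\theta\mathbf u)\ge\theta\Phi(\mathbf u)$.

Now split product $i$ into two copies of revenue $r_i$, with weights $\theta u_i$ and $u_i'-\theta u_i$, and omit copies of weight zero. The split instance has optimum at least $\Phi(\theta\mathbf u)$, because the second copies need not be offered. By Lemma 1, it has an optimal sequence that treats the two copies of each product alike. Its optimum therefore equals $\Phi(\mathbf u')$.

(b) Passing from $\mathbf u'$ to $\mathbf u$ does not decrease the numerators, and it multiplies each $D_t$ by at most $1/\theta$. □

**Proof of Lemma 3:** Fix a feasible strategy and a sequence, and let $h(i)$ be the level of product $i$. The choice probabilities sum to one, so

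$$M^m-R=\sum_{t=1}^m\frac{\sum_{i\in S_t}M^{2h(i)-1}e_iw_i}{D_{t-1}D_t}+\frac{M^m}{D_m}. \tag{A.1}$$

Let $H_t$ be the highest level in $S_1\cup\dots\cup S_t$, or $0$ if this set is empty. Then $D_t\le\Lambda M^{H_t}$. Call the sequence *regular* if $H_t=t$ for all $t$.

*Case 1: the sequence is not regular.* Then either $H_m\le m-1$, or $H_t\ge H_{t-1}+2$ for some $t$. In the first event, the last term of (A.1) is at least $M/\Lambda$. In the second, $S_t$ contains a product of level $h=H_t$, which contributes at least

$$\frac{M^{2h-1}\Lambda^{-2}}{\Lambda M^{h-2}\cdot\Lambda M^h}=\frac M{\Lambda^4}.$$

In both events, (A.1) is at least $2(m+1)\Lambda^2$.

*Case 2: the sequence is regular.* Let $T_t\neq\emptyset$ be the set of level-$t$ products in $S_t$. Put $\omega_t=\sum_{T_t}w_i$, $E_t=\sum_{T_t}e_iw_i$ and $\omega_0=1$. All other products in the first $t$ stages have level below $t$. Therefore

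$$\omega_t\le\frac{D_t}{M^t}\le\omega_t+\frac\Lambda M\le\omega_t\Big(1+\frac{\Lambda^2}M\Big),$$

$$E_t\le\sum_{i\in S_t}M^{2h(i)-2t}e_iw_i\le E_t+\frac{\Lambda^2}{M^2}\le E_t\Big(1+\frac{\Lambda^2}M\Big).$$

So the $t$-th term of (A.1) equals $E_t/(\omega_{t-1}\omega_t)$, and the last term equals $1/\omega_m=1$, each up to relative error $2\Lambda^2/M$. Each of these $m+1$ values is at most $\Lambda^2$. The total error is thus at most $2(m+1)\Lambda^4/M\le\eta$.

Since $\omega_{2j-2}=\omega_{2j}=1$ and $E_{2j}=\gamma_j$, the values for $t=2j-1$ and $t=2j$ add up to $1+\lambda_j(T_{2j-1},\mathbf x)$. Hence

$$\Big|R-C_0+\sum_{j=1}^k\lambda_j(T_{2j-1},\mathbf x)\Big|\le\eta. \tag{A.2}$$

In Case 2, (A.1) is at most $(m+1)\Lambda^2+1$, so every regular sequence beats every irregular one. Every choice of nonempty sets in the markets arises from a regular sequence, by taking $S_t=T_t$. Both estimates of the lemma now follow from (A.2). Finally, revenues decrease from each level to the next because $M>\Lambda^2$. □

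**Proof of Lemma 4:** *Constants.* If $g(4\sigma)=g(3\sigma)$ for some $\sigma>0$, then concavity and monotonicity make $g$ constant on $[3\sigma,\infty)$. As $g$ is continuous and nonconstant, we can fix a rational $\sigma>0$ for which $G(z)=g(\sigma z)$ has $\kappa_0=G(4)-G(3)>0$. Put $\kappa_1=G(1)-1$. All chord slopes of $G$ within $[1,3]$ lie in $[\kappa_0,\kappa_1]$. Fix an integer $L\ge8$ with $\kappa_0(L-2)\ge G(2)+1$.

Let $\xi=1/(UJ)$, where the positive integer $J$ is chosen below. Let $\hat G$ agree with $G$ outside $[1,3]$ and interpolate it linearly on the grid of mesh $\xi$ in $[1,3]$. This grid contains $Z$. The function $\hat G$ is concave and nondecreasing, and $\hat G\le G\le(1+\kappa_1\xi)\hat G$. We first build an exact encoding for $\hat G$, using real data.

*One curve for each point.* Write $Z=\{z_1>\dots>z_p\}$ and define

$$s_i=\frac{G(z_i+\xi)-G(z_i)}\xi,\qquad d_i=s_i(L-z_i)-G(z_i),\qquad b_i=s_i(L-z_i)^2 .$$

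Then $\kappa_0\le s_1\le\dots\le s_p\le\kappa_1$ and $d_i\ge1$. Moreover,
$$d_i-d_{i-1}\ge G(z_{i-1})-G(z_i)\ge\kappa_0/U.$$

Since $s_i$ is a supergradient of $\hat G$ at $z_i$, we have $d_i+\hat G(X)\le s_i(L+X-2z_i)$ for all $X\ge0$. Hence

$$\frac{b_i}{d_i+\hat G(X)}\ge\frac{(L-z_i)^2}{L+X-2z_i}=L-X+\frac{(X-z_i)^2}{L+X-2z_i}, \tag{A.3}$$

with equality at $X=z_i$.

*The curves come from nested sets.* Taking $X=z_j$ in (A.3) gives

$$b_i\ge(d_i+G(z_j))(L-z_j)=b_j+(d_i-d_j)(L-z_j).$$

Apply this to two consecutive indices, in both orders. For $i\ge2$ we obtain

$$L-z_{i-1}\le\ell_i:=\frac{b_i-b_{i-1}}{d_i-d_{i-1}}\le L-z_i .$$

Thus $L-2\le\ell_2\le\dots\le\ell_p\le L$. The market has $\gamma=b_1$ and the following items.

| Item | Base weight | Effectiveness | Deficit |
|---|---|---|---|
| $0$ | $1$ | $\sigma$ | $0$ |
| $1$ | $d_1$ | $0$ | $0$ |
| $i=2,\dots,p$ | $d_i-d_{i-1}$ | $0$ | $\ell_i$ |

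For now, give item 0 the weight $\hat G(x_0)$. For $i\ge1$, the set $\{0,\dots,i\}$ then has loss $b_i/(d_i+\hat G(x_0))$.

One of these sets minimizes the loss. Indeed, let $\mu>0$ be the minimum. The expression $\gamma+\sum_{i\in Q}(\ell_i-\mu)w_i$ vanishes at a minimizing set, and it is smallest at $Q=\{i:\ell_i\le\mu\}$. This last set therefore has loss at most $\mu$, and it has the stated form.

Since $x_0\le X\le B$ and $\hat G$ is nondecreasing, (A.3) gives (E1) with zero error. The equality case of (A.3) gives (E2).

*Rounding.* All weights are $\Omega(1/U)$, while $\gamma$ and the deficits are $O(1)$. So every loss is $O(U)$. Take $\theta$ to be a sufficiently small constant multiple of $\zeta/U$, and choose $J=O(1/\theta)$ with $\kappa_1\xi\le\theta$. Replace $\hat G$ by $G$. Replace $\gamma$, the weights of items $1,\dots,p$ and the nonzero deficits by rationals within a factor $e^{\pm\theta}$ of their values. Each loss changes by a factor within $e^{\pm3\theta}$, and hence by at most $\zeta$.

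The only divisors in the construction are $\xi$ and $d_i-d_{i-1}$, and both are at least inverse polynomial in $U/\zeta$. It therefore suffices to evaluate $G$ at $2p$ rational points to $O(\log(2U/\zeta))$ bits, which Assumption 2 permits. The total weight is $O(d_p+G(B))=O(B)$, and $b_1=\Theta(1)$. □

**Proof of Theorem 1:** *The reduction.* We are given $k\ge2$ nonempty lists $A_j\subseteq\{0,\dots,U\}$ and a target $T\in\{0,\dots,kU\}$. The question is whether one number can be chosen from each list so that the sum is $T$. Put

$$Z_j=\{1+a/U:a\in A_j\},\qquad B=k+\frac TU,\qquad \eta=\frac1{20kU^2(L+B)} .$$

Use Lemma 4 to encode each $Z_j$ with error $\eta/k$.

If the answer is yes, there are $z_j\in Z_j$ with $\sum_jz_j=B$. Then (E2) gives $\lambda^*\le kL-B+\eta$.

Suppose the answer is no. Let a feasible strategy spend $X_j$ on market $j$. Let $z_j$ be a point of $Z_j$ nearest to $X_j$, and put $s=B-\sum_jX_j\ge0$. By (E1), the total loss is at least

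$$kL-B+s+\frac{\sum_j(X_j-z_j)^2}{L+B}-\eta .$$

We have $|s+\sum_j(X_j-z_j)|=|B-\sum_jz_j|\ge1/U$. So either $s\ge1/(2U)$ or, by Cauchy–Schwarz, $\sum_j(X_j-z_j)^2\ge1/(4kU^2)$. In both cases the total loss is at least $kL-B+4\eta$.

Now apply Lemma 3 with $\Lambda=O(k^2+U)$, so that $M=(kU)^{O(1)}$. With $C_1=C_0-kL+B$, we obtain

$$\text{yes}\ \Rightarrow\ \mathrm{OPT}\ge C_1-2\eta,\qquad\text{no}\ \Rightarrow\ \mathrm{OPT}\le C_1-3\eta .$$

The instance has $2k$ stages and $\sum_j|A_j|+2k$ products. Its numbers have $O(k\log(kU))$ bits, and it is built in polynomial time.

Put $\varepsilon=\eta/(2M^{2k})$, so that $\log(1/\varepsilon)=O(k\log(kU))$. Since $\mathrm{OPT}<M^{2k}$, an $\varepsilon$-optimal solution earns at least $\mathrm{OPT}-\eta/2$. Evaluating its revenue to within $\eta/8$ therefore decides the question.

*(a)* Given a Subset Sum instance $a_1,\dots,a_\nu$, take $k=\nu$ and $A_j=\{0,a_j\}$.

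*(b) and (c).* The sparsification lemma [6] and the textbook reduction from 3-SAT give the following consequence of ETH. For some $\delta_0>0$, Subset Sum on $\nu$ numbers of $O(\nu)$ bits cannot be solved in time $O(2^{\delta_0\nu})$.

Fix $k$, split the numbers into $k$ nearly equal groups, and let $A_j$ list the subset sums of group $j$. Then $U=2^{O(\nu)}$, $|I|\le2^{\nu/k}\operatorname{poly}(\nu)$ and $\log(1/\varepsilon)=O(k\nu)$.

An algorithm as in (b) would solve Subset Sum in time $2^{\nu\cdot o(k)/k}\operatorname{poly}(\nu)$, which is impossible for large fixed $k$. An algorithm as in (c) would solve it in time $2^{O((C+1)/k+\theta k)\nu}\operatorname{poly}(\nu)$. This is impossible if we first take $k$ large and then take $\theta$ small. □

**Proof of Lemma 5:** Let $g(z)=1+az$ and $p=|Z|\le U+1$. For each $z\in Z$, create an item with base weight $1/p$, effectiveness $p/(az^2)$ and deficit $\ell_z=8-2z-z^2\in[0,5]$. Put $\gamma=9-\frac1p\sum_z\ell_z\in[4,9]$. The loss of the set of all items is

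$$\frac{9+\sum_z\ell_zx_z/z^2}{1+\sum_zx_z/z^2}.$$

On the simplex $\sum_zx_z=X$, this linear-fractional function attains its minimum at a vertex. At the vertex $x_z=X$ it equals

$$\frac{9z^2+(8-2z-z^2)X}{z^2+X}=8-X+\frac{(X-z)^2}{z^2+X}.$$

Since $z^2+X\le8+B$, both (E1) and (E2) follow. The weights are at least $1/(U+1)$ and sum to at most $1+B$. □

**Proof of Theorem 2:** Repeat the proof of Theorem 1 with the markets of Lemma 5, with $\lambda^{\rm all}$ in place of $\lambda^*$, and with the second assertion of Lemma 3. □

**Proof of Lemma 6:** By Lemma 1, it suffices to try at most $(n+1)^m$ sequences. Fix one of them and an optimal strategy for it, and hold $D_1,\dots,D_m$ at their optimal values. The revenue is then linear in $\mathbf x$. Apart from nonnegativity, there are $m$ linear equations and one budget inequality. Hence some optimal strategy has at most $m+1$ nonzero entries.

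Try all such supports. On each, feasibility together with the condition $R\ge a$ is a system of $O(m)$ polynomial inequalities of degree $O(m)$ in at most $m+1$ variables. A system of $s$ inequalities of degree $d$ in $q$ real variables can be decided in time $(sd)^{O(q)}$ times a polynomial in the coefficient length [10].

Bisect first on $a$ and then on each coordinate, and round the coordinates down. The revenue is Lipschitz in $\mathbf x$ with constant $2^{O(|I|)}$, and the optimum is at least $2^{-O(|I|)}$ unless the given sequence is empty. So polynomially many bisection steps in $|I|$ and $\log(1/\varepsilon)$ suffice. The time bound follows from $m\le n$. □

**Proof of Theorem 3:** The ratio is at least $1/2$ by [15, Lemma B.4]. For the converse, consider Example 1. The function $g$ is strictly increasing, because it is concave, nondecreasing and unbounded. The single-stage revenue of $\{1,2\}$ is

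$$1+\frac{u_1/\delta-1}{1+u_1+u_2},$$

and that of $\{1\}$ is the same expression without $u_2$. Since $u_1\ge\delta$, both are strictly increasing in $u_1$ and nonincreasing in $u_2$. So both have the unique maximizer $\mathbf x=(1,0)$, with value above 1.

Any assortment or sequence that omits product 1 earns less than 1. Therefore every sequence chosen by the heuristic contains product 1, and every strategy it chooses is $(1,0)$. Its revenue is at most $r_1u_1+r_2u_2\le(1+\delta)^2+\delta$.

On the other hand, the strategy $(0,1)$ with the sequence $(\{1\},\{2\})$ earns at least
$$1+\frac1{(1+\delta)(1+\delta+\delta^2)}.$$
The ratio of the two bounds tends to $1/2$ as $\delta\to0$. □

**Proof of Theorem 4:** Let $\mathbf x^*$ be optimal and put $y_i=\lceil(1-\delta)Nx_i^*/B\rceil$. Then $\sum_iy_i\le(1-\delta)N+n=N$. Concavity gives $g((1-\delta)z)\ge(1-\delta)g(z)$, so $\hat u_{i,y_i}\ge(1-\delta)^2u_i(\mathbf x^*)$.

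By Lemmas 1 and 2(a), some sequence of consecutive blocks earns at least $(1-\delta)^2\mathrm{OPT}$ under the weights $\hat u_{i,y_i}$. It corresponds to a path of at most $n+m\le2n$ moves.

Let $(P,D,W,Y)$ be the label of this path after $s$ moves. We claim that the same state keeps a label with

$$\tilde P\le\alpha^sP,\qquad\tilde D\le\alpha^sD,\qquad\tilde W\ge\alpha^{-s}W,\qquad\tilde Y\ge\alpha^{-3s}Y .$$

This holds for $s=0$. Applying the next move to both labels preserves all four inequalities; for a closing move, use $\tilde W/(\tilde P\tilde D)\ge\alpha^{-3s}W/(PD)$. Passing to the kept similar label changes each coordinate by a factor of at most $\alpha$. This proves the claim.

Since $\alpha^{-6n}\ge e^{-6\delta}\ge1-6\delta$, the returned label has $Y\ge(1-6\delta)(1-\delta)^2\mathrm{OPT}$. This value is the exact revenue of the returned solution under the weights $\hat u$. By Lemma 2(b), its true revenue is at least
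$$(1-6\delta)(1-\delta)^4\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.$$

Because $1\le g(z)\le g(1)\max\{1,z\}$, all nonzero coordinates lie between $2^{-O(|I|)}$ and $2^{O(|I|)}$. So each of the $O(nmN)$ states keeps $O((n|I|/\varepsilon)^4)$ labels, and each label has at most $N+2$ extensions. Every label results from at most $2n$ moves and has polynomial length. □

**Proof of Theorem 5:** (a) Take $B=1$, $\mathbf r=(2+\delta,2,1)$, $\mathbf v=(1,1,1)$ and $\mathbf c=(4,1,0)$, where the rational $\delta>0$ is fixed below. Then $u_3=1$. With $s=u_1+u_2$, the sequence $\mathcal S^\circ=(\{1,2\},\{3\})$ earns

$$\rho(u_1,u_2)=\frac{\delta u_1+2s+1/(2+s)}{1+s}.$$

*The optimal sequence.* Suppose first that $\delta=0$. The revenue of any sequence is then the probability of a purchase plus the probability of buying product 1 or 2.

The first probability is at most $(s+1)/(s+2)$, with equality only if all products are offered. The second is at most $s/(s+1)$, as one sees by deleting product 3. This second bound is strict if product 3 is offered no later than one of the others. So $\mathcal S^\circ$ is the unique optimal sequence, and $\rho=\frac{s+1}{s+2}+\frac s{s+1}$.

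By compactness, the following holds on $(u_1,u_2)\in[1,4]^2$ for all small $\delta$: the sequence $\mathcal S^\circ$ is optimal, and both partial derivatives of $\rho$ exceed a positive constant.

*A strictly concave level curve.* Let $R_0=\rho(2,2)$. For small $\delta$, the implicit function theorem gives a smooth $\chi$ on $[1,2]$ with $\rho(\chi(y),y)=R_0$. As $\delta\to0$, it tends to $4-y$ in $C^1$. Its defining equation is

$$\delta\chi(y)=F(\chi(y)+y),\qquad F(s)=R_0(1+s)-2s-\frac1{2+s}.$$

Differentiating once and then again gives

$$\delta\chi'=F'\cdot(1+\chi'),\qquad(\delta-F')\chi''=F''\cdot(1+\chi')^2 .$$

For $\delta>0$, the first identity excludes $\chi'=-1$. Also $F''<0$, and on the curve $\delta-F'=(1+s)\,\partial\rho/\partial u_1>0$. Hence $\chi''<0$.

*A continuum of optima.* Put $\psi(z)=\chi(2-z/4)$ for $z\in[0,4]$. This function is $C^1$-close to $2+z/4$. Fix $\delta>0$ small enough that all of the above holds, that $0<\psi'<1$ and $\psi<4$, and that $\psi$ crosses $1+z$ inside $(1,2)$.

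On $[0,4]$, let $g_0$ be $\min\{1+z,\psi(z)\}$ with its corner rounded off from below inside $(1,2)$, keeping the function concave and increasing. Extend $g_0$ along its tangent beyond 4. Then $g_0=1+z$ on $[0,1]$, $g_0=\psi$ on $[2,4]$, and $g_0\le\psi$ on $[0,4]$.

Under $g_0$, every feasible strategy has $u_2\le2-x_1$ and $u_1\le\chi(2-x_1)$, so it earns at most $R_0$. Every strategy $(x_1,1-x_1,0)$ with $x_1\ge1/2$ earns exactly $R_0$ with $\mathcal S^\circ$.

*Hiding a bump.* Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$ and $\varphi(1/2)=1$. For $j=1,\dots,N$, let $I_j=(2+\frac{j-1}N,\,2+\frac jN)$ and

$$g_j(z)=g_0(z)+\beta N^{-2}\varphi\big(N(z-2)-j+1\big).$$

On $[2,3]$, both $\psi'$ and $-\psi''$ are bounded away from zero. So there is a $\beta>0$, independent of $N$, such that every $g_j$ is concave, increasing and at most 4 on $[0,4]$. Each $g_j$ has normalized slope 4.

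Under $g_j$, placing $4x_1$ at the midpoint of $I_j$ and setting $x_2=1-x_1$ earns $R_0+\Omega(N^{-2})$. Every solution with $4x_1\notin I_j$ still earns at most $R_0$. For a suitable $N=\Theta(\varepsilon^{-1/2})$, every $\varepsilon$-optimal solution therefore has $4x_1\in I_j$.

Consider an algorithm that makes at most $q$ queries. Fix its random choices and run it on $g_0$. Its queries and its output point $4x_1$ meet at most $q+1$ of the intervals. For every other $j$, the run on $g_j$ is identical and fails. For uniformly random $j$, the success probability is thus at most $(q+1)/N$. Hence $q\ge2N/3-1$.

(b) Let $\bar z=B\max_ic_i$ and query $0$ and $\bar z$. Starting from $[0,\bar z]$, bisect each interval $[a,b]$ for which $(b-a)(g'(a)-g'(b))>\varepsilon/3$, and query its midpoint.

At depth $j$, the intervals have length $2^{-j}\bar z$, and their slope decreases sum to at most $g'(0)$. So at most $\min\{2^j,\,3\cdot2^{-j}\Gamma/\varepsilon\}$ of them are bisected. Summing over $j$ gives $O(1+\sqrt{\Gamma/\varepsilon})$ queries.

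On $[0,\bar z]$, the resulting piecewise linear interpolant satisfies $\hat g\le g\le\hat g+\varepsilon/3\le(1+\varepsilon/3)\hat g$. By both parts of Lemma 2, an optimal solution for $\hat g$ earns at least $(1+\varepsilon/3)^{-3}\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$ under $g$. □
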